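# Solving Optimal Margin Distribution Clustering with Fewer Passes over the Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal margin distribution clustering (ODMC) of $m$ instances leads to a minimax problem over $N$ candidate labelings. Zhang and Zhou (2018a) proved that stochastic mirror descent reaches duality gap $\epsilon$ with $O(N^2\log N/\epsilon^2)$ evaluations of single labelings. In this paper, we improve their theorem in two ways, under the same assumptions. First, a level method needs only $O(N\epsilon^{-2/3}+\epsilon^{-2})$ evaluations, and fewer when the objective has a small range or is smooth. This removes all logarithmic factors from the best known bounds, and a lower bound shows that it is optimal under these assumptions in high dimension. Second, a randomized cutting plane method needs $Nm^{2/3}\,\mathrm{polylog}(m/\epsilon)$ evaluations, plus a term independent of $N$. To our knowledge, all earlier methods with at most polylogarithmic dependence on $1/\epsilon$ need order $Nm$ evaluations under these assumptions.

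## Introduction

Margin based clustering searches for a labeling on which a classifier attains good margins (Xu et al. 2005). The minimax relaxation of Li et al. (2013) replaces this search by a convex problem over mixtures of labelings. Zhang and Zhou (2018a) applied the relaxation to the margin distribution and solved it by stochastic mirror descent. They later treated the semi-supervised case by stochastic mirror prox (Zhang and Zhou 2018b).

The relaxed problem minimizes the maximum of $N$ convex functions, one for each labeling. Let $L_1$ bound their values, $L_2$ their gradients, and $D$ the diameter of the domain, and put $A=L_2D/\epsilon$. An *evaluation* returns the value and a subgradient of one function at one point, and a *pass* consists of $N$ evaluations. The theorem of Zhang and Zhou gives $O(N^2\log N\,(L_1/\epsilon)^2+A^2)$ evaluations.

Better bounds come from two lines of work. The first is independent of the dimension. Bandit weights give $O(N(L_1/\epsilon)^2+A^2)$ (Soma, Gatmiry, and Jegelka 2022). Ball acceleration gives $\widetilde O(NA^{2/3}+A^2)$, against a lower bound of $\Omega(NA^{2/3}+A^2)$ when the values are unrestricted (Carmon et al. 2021; Asi et al. 2021). For $H$-smooth functions it gives $\widetilde O(N(HD^2/\epsilon)^{1/3}+A^2)$ (Carmon et al. 2024a). Ball acceleration solves only one side of the minimax problem; Carmon et al. (2024b) study how to extract the other. The factors hidden in $\widetilde O$ include powers of $\log N$. These are powers of $m$ in ODMC, because a balance constraint leaves $N=2^{\Theta(m)}$ labelings.

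The second line uses the dimension. Cutting plane methods take about $m\log A$ passes (e.g., Bertsimas and Vempala 2004). The sampling scheme of Clarkson (1995) takes $O(m)$ passes, in addition to solving smaller subproblems. Further gains are known under extra structure, such as affine functions (Lee and Sidford 2014) or a small condition number (Nesterov 2004).

In this paper, we improve on both lines.

| Setting | Best earlier bound | This paper |
|---|---|---|
| Any dimension | $\widetilde O(N\min\{(L_1/\epsilon)^2,A^{2/3}\}+A^2)$ | $\Theta(N\min\{L_1/\epsilon,A^{2/3}\}+A^2)$ |
| Any dimension, smooth, large $N$ | $\widetilde O(N(HD^2/\epsilon)^{1/3})$ | $O(N(HD^2/\epsilon)^{1/3})$ |
| High accuracy, large $N$ | $O(Nm)$ | $Nm^{2/3}\,\mathrm{polylog}(mA)$ |

The upper bounds hold for every kernel and every set of labelings, and they control the full duality gap. The lower bound concerns all convex functions satisfying the assumptions of Zhang and Zhou, and is not claimed for the particular quadratics of ODMC.

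We begin by recalling the problem. We then present the two methods with their convergence rates, prove the lower bound, and close with an open question.

## Preliminaries

### Optimal margin distribution clustering

Let $K$ be the kernel matrix, $\mathcal B=\{y_1,\dots,y_N\}\subseteq\{\pm1\}^m$ the candidate labelings, and $\lambda,\nu,\theta$ the parameters of ODMC. The dual variable $\alpha=(\alpha^+,\alpha^-)$ lies in the box $\mathcal A=[0,\tau]^n$, where $n=2m$, so that $D=\tau\sqrt n$. With $\beta=\alpha^+-\alpha^-$, the objective for a labeling $y$ is

$$
\begin{aligned}
G(\alpha,y)={}&-\tfrac12\beta^\top(K\odot yy^\top)\beta-\frac{m(1-\theta)^2}{4\lambda}\Big(\|\alpha^+\|^2+\frac{\|\alpha^-\|^2}{\nu}\Big)\\
&+(1-\theta)\mathbf 1^\top\alpha^+-(1+\theta)\mathbf 1^\top\alpha^-.
\end{aligned}
$$

ODMC asks for a saddle point of $\sum_k\mu_kG(\alpha,y_k)$, with $\mu$ in the probability simplex.

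### Minimax problem

We write $x$ for points of $\mathcal A$ and define

$$
f_k=-G(\cdot,y_k),\qquad F=\max_kf_k,\qquad F^*=\min_{\mathcal A}F,\qquad \underline F(\mu)=\min_{\mathcal A}\sum_k\mu_kf_k .
$$

The duality gap of $(\mu,x)$ is $F(x)-\underline F(\mu)$. Theorem 1 of Zhang and Zhou (2018a) assumes

$$
|f_k|\le L_1,\qquad \|\partial f_k\|\le L_2\qquad\text{on }\mathcal A, \tag{1}
$$

and bounds the expected gap after $T$ iterations, of two evaluations each, by

$$
\big(NL_1\sqrt{2\log N}+L_2\tau\sqrt m\big)/\sqrt T. \tag{2}
$$

We use only convexity and Eq. (1). Our first method can also use a Lipschitz constant $H>0$ of the gradients, which exists in ODMC. Setting $H=\infty$ means that smoothness is not used. Constants in $O(\cdot)$ are absolute.

## Optimization

Both methods repeatedly compare $F^*$ with a trial level $v$.

### Level method with windowed weights

The first method receives $z_0\in\mathcal A$, a number $0<\Gamma\le2L_1$, and integers $J\ge1$ and $b\ge6\sqrt N$. It sets

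$$
v=F(z_0)-\frac\Gamma2,\qquad R=\min\Big\{3L_1,\ \frac{2L_2D}{\sqrt J},\ \frac{HD^2}{2J^2}\Big\}.
$$

**Cuts.** A *cut* is an affine function $\ell$ with known coefficients $\pi_k\ge0$ such that $\ell\le\sum_k\pi_k(f_k-v)$ on $\mathcal A$. We maintain a cut $\bar\ell$ and the point $x$ nearest to $z_0$ in $\mathcal A\cap\{\bar\ell\le0\}$. Hence

$$
\|x'-z_0\|^2\ge\|x-z_0\|^2+\|x'-x\|^2\quad\text{for all }x'\in\mathcal A\text{ with }\bar\ell(x')\le0. \tag{3}
$$

For a finite set $\mathcal C$ of cuts, Update$(\mathcal C)$ moves $x$ to the point of $\mathcal A$ nearest to $z_0$ at which $\bar\ell$ and all cuts in $\mathcal C$ are nonpositive. It then replaces $\bar\ell$ by the combination of these cuts given by their Lagrange multipliers, which restores the invariant.

If no such point exists, the minimax theorem gives a convex combination of the cuts that is positive on $\mathcal A$. Normalizing its coefficients $\pi$ gives $\mu$ with $\underline F(\mu)>v$. The method then stops and returns $\mu$.

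**Epochs.** The method also maintains an averaged point $z$, which is fixed during an epoch. The epoch works with

$$
h_k(x)=Jf_k\big(z+(x-z)/J\big)-(J-1)f_k(z)-v .
$$

This function is convex, $L_2$-Lipschitz and $(H/J)$-smooth. Convexity gives $h_k\le f_k-v$, so its tangents are cuts.

**Weights.** Each index $k$ has a score $S_k$ and a *window* $I_k$ of recent iterates. There is also a common ceiling $c$. Let $d_k=c-S_k$, let $\hat d_k$ be the largest power of two not exceeding $d_k$, and put

$$
w_k=\frac{b^2}{N\hat d_k^2},\qquad W=\sum_kw_k .
$$

To *close* $I_k$, we evaluate $h_k$ at the mean $\bar x_k$ of the window, add $|I_k|\,h_k(\bar x_k)_+/R$ to $S_k$, and empty the window. To *rebalance*, we increase $c$ in unit steps until $W\le8$.

**Algorithm 1** Level test with windowed weights

1. Set $x=z=z_0$, $\bar\ell=0$, $c=b$, and $S_k=0$, $I_k=\emptyset$ for all $k$.
2. Start an epoch. Set $a=x$ and evaluate every $h_k$ at $a$. Let $\mathcal C$ contain the current $\bar\ell$ and the tangent at $a$ of an $h_k$ that is largest there. If $H<\infty$, include all $N$ tangents. Call Update$(\mathcal C)$.
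3. While $\|x-a\|\le D/\sqrt J$ and the epoch has made fewer than $b$ steps, make a step:
   - Append $x$ to every window.
   - Draw $k$ with probability $w_k/W$. Call Update on $\mathcal C$ together with the tangent of $h_k$ at $x$.
   - Close every window with $2(|I_k|+1)>d_k$, and rebalance.
4. Close all nonempty windows, and rebalance.
5. If the epoch made $b$ steps, call it *complete* and set $z\leftarrow z+(\bar x-z)/J$, where $\bar x$ is the mean of its $b$ appended points.
6. Return $z$ if $J$ epochs are complete. Otherwise go to line 2.

Several ingredients are known. Aggregated cuts come from level methods (Ben-Tal and Nemirovski 2005), and averaged query points from accelerated methods (Lan 2015; Carmon et al. 2024a). Inverse square weights are due to Audibert and Bubeck (2009). Shalev-Shwartz and Wexler (2016) showed that bounded nonnegative losses in a realizable problem allow $N\log N/\epsilon$ in place of $N\log N/\epsilon^2$. A related balance between movement and iteration count appears in Karmarkar, O'Carroll, and Sidford (2025). Here the scores are computed exactly on windows of adaptive length, which avoids a union bound over the labelings.

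### Convergence rate

**Lemma 1.** *Algorithm 1 uses at most $30NJ+2Jb$ evaluations, including the computation of $F$ at its input and output. With probability at least $1/2$, it returns either $\mu$ with $\underline F(\mu)>v$, or $z$ with*

$$
F(z)\le v+\frac{\Gamma}{2e}+\frac{8R}{J}+\frac{46L_2D}{\sqrt{Jb}} .
$$

*Proof.* Number the steps by $t$ across all epochs. Let $x_t$ be the appended point and $k_t$ the drawn index. Put $u_{k,t}=h_k(x_t)_+/R$, using the $h_k$ of that epoch. A subscript $t$ on $d_k$, $w_k$ or $W$ denotes its value at the start of step $t$.

We first show that $u_{k,t}\le1$. We have $h_k\le f_k-v\le3L_1$. The tangent of the largest $h_k$ at $a$ is nonpositive at $x_t$, so $\max_kh_k(a)\le L_2\|x_t-a\|$. Hence $h_k(x_t)\le2L_2D/\sqrt J$. If $H<\infty$, every tangent at $a$ is nonpositive at $x_t$, so $h_k(x_t)\le HD^2/(2J^2)$.

By Eq. (3), $\|x-z_0\|^2$ never decreases, and it is at most $D^2$. The cut $\bar\ell$ from the start of an epoch stays in $\mathcal C$. Therefore an epoch that ends with $\|x-a\|>D/\sqrt J$ increases $\|x-z_0\|^2$ by more than $D^2/J$. There are thus at most $2J$ epochs and $2Jb$ steps.

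A step that does not stop the method moves $x$ by at least $Ru_{k_t,t}/L_2$. The squared movements sum to at most $D^2$, so Cauchy–Schwarz gives

$$
\sum_tu_{k_t,t}\le1+\sqrt{2Jb}\,L_2D/R. \tag{4}
$$

Next we examine the windows. At the start of a step we have $W\le8$, which implies

$$
d_k\ge\frac b{\sqrt{8N}}>2,\qquad \sum_k\frac1{d_k}\le\Big(N\sum_kd_k^{-2}\Big)^{1/2}\le\frac{\sqrt8N}{b}. \tag{5}
$$

At that moment $2(|I_k|+1)\le d_k$ holds for every $k$, by Eq. (5) for empty windows and by the closing rule for the others. Also, $d_k$ does not decrease while a window is open. By convexity, the increment $\Delta$ of $S_k$ at a closing satisfies

$$
\Delta\le\sum_{t\in I_k}u_{k,t}\le|I_k|\le d_k/2. \tag{6}
$$

In particular, $d_k>1$ at all times.

A window closed in line 3 has $4|I_k|>d_k$, and hence $\sum_{t\in I_k}1/d_{k,t}>1/4$. By Eq. (5), there are at most $4\cdot2Jb\cdot\sqrt8N/b<23NJ$ such closings. Each epoch uses at most $3N$ further evaluations, for $z$, for $a$, and for line 4. Adding one evaluation per step and a final pass proves the count.

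To bound the scores, consider

$$
\Psi=c+\frac{b^2}N\sum_k\frac1{d_k},
$$

which starts at $2b$. The ceiling rises only when $W>8$, in which case $(b^2/N)\sum_kd_k^{-2}>2$. Since $d_k>1$, the resulting change $1-(b^2/N)\sum_k1/(d_k(d_k+1))$ is negative. By Eq. (6), closing a window increases $\Psi$ by

$$
\frac{b^2\Delta}{Nd_k(d_k-\Delta)}\le\frac{2b^2\Delta}{Nd_k^2}\le2\sum_{t\in I_k}w_{k,t}u_{k,t}.
$$

Therefore $S_k\le\Psi\le2b+16Y$, where $Y=\sum_t\sum_k(w_{k,t}/W_t)u_{k,t}$. The expectation of $Y$ equals that of the left side of Eq. (4). By Markov's inequality and $b\ge6$, with probability at least $1/2$,

$$
\max_kS_k\le8b+46\sqrt{Jb}\,L_2D/R. \tag{7}
$$

Finally, a complete epoch replaces $z$ by a point $z'$ with

$$
f_k(z')-v=(1-1/J)(f_k(z)-v)+h_k(\bar x)/J .
$$

The windows of $k$ partition the epoch, so $b\,h_k(\bar x)$ is at most $R$ times the increase of $S_k$ during it. Scores never decrease. After $J$ complete epochs we therefore have $f_k(z)-v\le\Gamma/(2e)+RS_k/(Jb)$, and Eq. (7) gives the claim. □

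The full method keeps a pair $(\mu,z)$ with gap at most $\Gamma$, starting from $\Gamma_0=\min\{2L_1,2L_2D,HD^2/2\}$. One pass at the origin provides the first pair. If $H=\infty$, take $z=0$ and put all of $\mu$ on a function that is largest there. Otherwise take a saddle point for the $N$ tangents at the origin.

In a stage with bound $\Gamma$, choose the least $J$ with $R/J\le\Gamma/256$, and

$$
b=\big\lceil\max\{6\sqrt N,\ (1500L_2D/\Gamma)^2/J\}\big\rceil .
$$

Repeat Algorithm 1 from $z_0=z$ until it returns a mixture, or a point of value at most $v+\Gamma/4$. Replace the corresponding member of the pair. The gap is now at most $3\Gamma/4$, which is the next value of $\Gamma$.

**Theorem 1.** *Assume Eq. (1). For $0<\epsilon<\Gamma_0$, the expected number of evaluations until this method certifies a gap of at most $\epsilon$ is $O(U(\epsilon))$, where*

$$
U(\epsilon)=N\min\Big\{\frac{L_1}\epsilon,\Big(\frac{L_2D}\epsilon\Big)^{2/3},\Big(\frac{HD^2}\epsilon\Big)^{1/3}\Big\}+\Big(\frac{L_2D}\epsilon\Big)^2 .
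$$

*If the method is stopped after $T\ge N$ evaluations, its expected duality gap is $O(\epsilon_T)$, where*

$$
\epsilon_T=\min\Big\{\frac{NL_1}T,\ L_2D\Big(\frac NT\Big)^{3/2},\ HD^2\Big(\frac NT\Big)^3\Big\}+\frac{L_2D}{\sqrt T}.
$$

*Proof.* Since $1/(2e)+8/256+46/1500<1/4$, Lemma 1 shows that each attempt succeeds with probability at least $1/2$. For $\Gamma\le\Gamma_0$ the minimum in $U(\Gamma)$ is at least $1/2$, so an attempt costs $O(U(\Gamma))$.

Let $X_s$ be the cost of reaching $\Gamma\le s$, for $s<\Gamma_0$. The number of attempts in each stage has bounded fourth moment, and $U(\gamma s)\le\gamma^{-1/3}U(s)$ for $\gamma\ge1$. Minkowski's inequality and a geometric sum give $(\mathbb EX_s^4)^{1/4}=O(U(s))$. This proves the first statement.

For the second, note that $U(\epsilon_T)\le2T$. For $\epsilon_T\le s<\Gamma_0$, the gap after $T$ evaluations exceeds $s$ with probability at most

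$$
\Pr[X_s>T]=O\big((U(s)/T)^4\big)=O\big((\epsilon_T/s)^{4/3}\big).
$$

For $s\ge\Gamma_0$ this probability is zero. Integrating over $s$ completes the proof. □

Compared with Eq. (2), the term containing $N$ decays as $T^{-3/2}$ instead of $T^{-1/2}$, and as $T^{-3}$ if smoothness is used.

For $H=\infty$ the steps are also cheap. Each update is a separable quadratic program with at most four cuts, which can be solved in $O(m)$ time (Megiddo and Tamir 1993). Prefix sums give the window means, and search trees maintain the deadlines and the dyadic weights. For $H<\infty$ the updates involve $N$ cuts, and we claim only the bound on evaluations.

### Cutting planes with random probes

The second method is intended for high accuracy. Following Clarkson (1995), it keeps a working set $S$ of indices, made of random samples and of all violators found so far. It searches for violators at random points of the current level set. A slowly growing quadratic potential keeps the mean of these points from moving quickly.

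We use three known facts.

**Fact 1** (Lovász and Vempala 2007). A nondegenerate log-concave random variable $Y$ with standard deviation $s$ has density at most $1/s$. It satisfies $\Pr[Y\le\mathbb EY]\ge1/e$ and $\Pr[|Y-\mathbb EY|\ge ts]\le e^{1-t}$.

**Fact 2** (Brascamp and Lieb 1976). Let $\pi$ have density proportional to $e^{-Q}$ on a convex body, where $Q$ is quadratic with Hessian $M\succ0$. An affine function $Y$ with gradient $g$ has variance at most $g^\top M^{-1}g$ under $\pi$.

Applying Fact 2 to the exponential tilts of $\pi$ gives $\ln\mathbb E_\pi e^{t(Y-\mathbb E_\pi Y)}\le t^2g^\top M^{-1}g/2$. If a distribution $\pi'$ satisfies $\pi'\le e^\Lambda\pi$, then Jensen's inequality and optimization over $t$ give

$$
\mathbb E_{\pi'}Y\ge\mathbb E_\pi Y-\sqrt{2\Lambda\,g^\top M^{-1}g}. \tag{8}
$$

**Fact 3.** Let the $f_k$ be $L$-Lipschitz and put $F_S=\max_{k\in S}f_k$. Each task below needs evaluations of $F_S$ at only $\mathrm{poly}(n,\log(LD/\delta),\log(1/\xi))$ points.

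- The ellipsoid method with certificates finds $\hat x$ and a mixture $\mu$ on $S$ with $F_S(\hat x)-\underline F(\mu)\le\delta$ (Nemirovski, Onn, and Rothblum 2010). We call this *solving on $S$*.
- Suppose $P=\{x\in\mathcal A:F_S(x)\le v\}$ contains a known cube of side $\tau\delta/(LD)$, and $Q$ is a convex quadratic with $0\le Q\le n$ on $P$. Random walks sample the density proportional to $e^{-Q}$ on $P$ within total variation $\xi$. They also estimate its covariance $\Sigma$ by $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, with probability $1-\xi$ (Lovász and Vempala 2006; 2007).

Assume $A\ge3$, and add $\epsilon\|x\|^2/(2D^2)$ to every $f_k$. This changes any gap by at most $\epsilon/2$. Until the end of the proof of Theorem 2, $f_k$ denotes the modified function. It is $(\epsilon/D^2)$-strongly convex and $L$-Lipschitz with $L=2L_2$. Set

$$
\begin{gathered}
\delta=\frac{\epsilon^3}{(20LD)^2},\qquad V=n+n\ln\frac{LD}\delta,\qquad w=\lceil120(nV)^{1/3}\rceil,\\
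J=\Big\lceil4(w+1)\ln\frac{2eLD}\delta\Big\rceil,\qquad B=\Big\lceil\log_2\frac{LD}\delta\Big\rceil,\qquad q=\lceil5\ln(8B(n+1))\rceil .
\end{gathered}
$$

The sample size $r$ is fixed in the proof of Theorem 2.

**Algorithm 2** Level test with random probes, for $v\in[F(0)-LD,F(0)]$

1. Add $r$ independent uniform indices to $S$, and set $Q_1=0$.
2. For $t=1,\dots,J$:
   - Solve on $S$ to obtain $\hat x_t$. If $F_S(\hat x_t)>v-\delta$, return *high*.
   - Let $P_t=\{x\in\mathcal A:F_S(x)\le v\}$, and let $\pi_t$ have density proportional to $e^{-Q_t}$ on $P_t$. Estimate its covariance $\Sigma_t$ by $\hat\Sigma_t$.
   - Draw $q$ independent *probes* from $\pi_t$, and make a pass at each. Add to $S$ every $k$ such that $f_k>v$ at some probe.
   - Set $Q_{t+1}(x)=Q_t(x)+(x-\hat x_t)^\top\hat\Sigma_t^{-1}(x-\hat x_t)/(400nJ)$.
3. Return *low*.

### Convergence rate at high accuracy

The answer *high* certifies $\min F_S>v-2\delta$. We must show that the answer *low* is also reliable. In the next two lemmas, samples are taken to be exact and covariance estimates correct.

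**Lemma 2.** *In every round that constructs $\pi_t$, we have $0\le Q_t\le n$ on $P_t$. The averages $Z_t$ of $e^{-Q_t}\mathbf 1_{P_t}$ over $\mathcal A$ satisfy $1\ge Z_1\ge Z_2\ge\dots\ge e^{-V}$.*

*Proof.* We show by induction that $Q_t\le n(t-1)/J$ on $P_t$. Let $Y$ be a nonconstant affine function with mean zero and standard deviation $s$ under $\pi_t$. Suppose $|Y|$ attains its maximum $\omega$ over $P_t$ at $x$. The set $x+\frac14(P_t-x)$ has probability at least $(4e)^{-n}$, and $|Y|\ge\omega/2$ on it. Fact 1 gives $e^{1-\omega/(2s)}\ge(4e)^{-n}$, so $\omega\le7ns$.

Thus $P_t$ has diameter at most $14n$ in the norm defined by $\Sigma_t^{-1}$. Since $\hat x_t\in P_t$, we obtain $Q_{t+1}-Q_t\le392n^2/(400nJ)\le n/J$ on $P_t\supseteq P_{t+1}$. This completes the induction.

The functions $e^{-Q_t}\mathbf 1_{P_t}$ decrease pointwise. Moreover, $P_t$ contains the cube $\hat x_t+\frac\delta{LD}(\mathcal A-\hat x_t)$, so $Z_t\ge e^{-n}(\delta/(LD))^n=e^{-V}$. □

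**Lemma 3.** *If $F^*\ge v+\delta$, Algorithm 2 returns low with probability at most $1/(8B)$.*

*Proof.* Apply the optimality condition at a minimizer of $F$, together with Carathéodory's theorem. This gives at most $n+1$ affine functions $\ell_j\le f_{k_j}$ and convex weights $\eta_j$ such that $\sum_j\eta_j\ell_j\ge F^*$ on $\mathcal A$. The slacks $Y_j=v-\ell_j$ satisfy

$$
Y_j\ge-2LD,\qquad\sum_j\eta_jY_j\le-\delta\qquad\text{on }\mathcal A. \tag{9}
$$

Fix one slack $Y=Y_j$. Let $\bar Y_t$ and $s_t$ be its mean and standard deviation under $\pi_t$. Call $Y$ *exposed* in round $t$ if $\bar Y_t<s_t/8$. In such a round, Fact 1 gives

$$
\pi_t(Y<0)\ge1/e-1/8>1/5 .
$$

For constant $Y$ this is immediate. A probe with $Y<0$ puts $k_j$ into $S$. Afterwards $Y\ge0$ on $P_t$, so $Y$ is never exposed again. Hence every slack is exposed at most once, except with probability $(n+1)(4/5)^q\le1/(8B)$. Suppose that this holds and that the answer is *low*. We derive a contradiction.

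Call a round $t\ge2$ *calm* if $\ln(Z_{t-1}/Z_t)\le4V/J$. By Lemma 2, the calm rounds $t_1<\dots<t_h$ number $h\ge3J/4-1\ge J/2$. Give them the weights $a_i=e^{i/(w+1)}$. We claim that every slack satisfies

$$
\sum_{i=1}^ha_i\bar Y_{t_i}\ge-2eLD. \tag{10}
$$

Unexposed rounds contribute nonnegative terms, so suppose that $Y$ is exposed in round $t=t_i$. A constant slack is exposed always or never, so the gradient $g$ of $Y$ is nonzero. If $i\le w+1$, then $a_i\le e$, and Eq. (10) follows from Eq. (9).

Otherwise, let $\mathcal T=\{t_{i-w-1},\dots,t_{i-2}\}$, and let $\bar s$ be the mean of $s_u$ over these $w$ rounds. They all precede round $t-1$. We have $\Sigma_u^{-1}\succeq gg^\top/s_u^2$ by Cauchy–Schwarz, and $\sum_{u\in\mathcal T}s_u^{-2}\ge w/\bar s^2$ by Jensen's inequality. The Hessian $M$ of $Q_{t-1}$ therefore satisfies

$$
M\succeq\frac1{400nJ}\sum_{u\in\mathcal T}\Sigma_u^{-1}\succeq\frac{w}{400nJ\bar s^2}\,gg^\top .
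$$

It follows that $g^\top M^{-1}g\le400nJ\bar s^2/w$. Round $t$ is calm, so $\pi_t\le e^{4V/J}\pi_{t-1}$. Round $t-1$ is unexposed, so $\bar Y_{t-1}\ge0$. Eq. (8) and the choice of $w$ now give

$$
\bar Y_t\ge-57\,\bar s\sqrt{nV/w}\ge-\frac{w\bar s}{8e}.
$$

Each round $u\in\mathcal T$ has weight at least $a_i/e$ and mean $\bar Y_u\ge s_u/8$. Together these rounds contribute at least $a_iw\bar s/(8e)$, which cancels the only possibly negative term. This proves Eq. (10).

The weights $a_i$ are the same for all slacks. Averaging Eq. (10) with the weights $\eta_j$ and using Eq. (9) gives $\delta\sum_ia_i\le2eLD$. But $a_h\ge e^{J/(2w+2)}>2eLD/\delta$, a contradiction. □

**Theorem 2.** *Assume Eq. (1) and $A=L_2D/\epsilon\ge3$. There is a randomized method that always returns a pair with duality gap at most $\epsilon$, and whose expected number of evaluations is*

$$
O\big(Nm^{2/3}\log^{7/3}\!A\;\log(2m\log A)\big)+\mathrm{poly}(m,\log A).
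$$

*The polynomial does not depend on $N$.*

*Proof.* Make a pass at the origin, and initialize $S$ with an index that is largest there. Bisect the interval $[v_-,v_+]=[F(0)-LD,F(0)]$ with $B$ calls of Algorithm 2, retaining $S$ between calls. The answer *high* raises $v_-$ to the midpoint, and *low* lowers $v_+$ to it. Finally, solve on $S$ to obtain $(\mu,\hat x)$.

We always have $\min F_S\ge v_--2\delta$. By Lemma 3, with probability at least $7/8$ we also have $F^*\le v_++\delta$ throughout. At the end $v_+-v_-\le\delta$, so on this event

$$
\min F_S\ge F^*-4\delta,\qquad\underline F(\mu)\ge F^*-5\delta .
$$

The point $\hat x$ and the minimizer $x^*$ of $F$ then minimize $\sum_k\mu_kf_k$ within $\delta$ and $5\delta$, respectively. Strong convexity gives $\|\hat x-x^*\|\le5D\sqrt{\delta/\epsilon}$, and hence

$$
F(\hat x)-F_S(\hat x)+\delta\le5LD\sqrt{\delta/\epsilon}+5\delta\le\epsilon/2. \tag{11}
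$$

The left side always bounds the gap of $(\mu,\hat x)$, and one pass computes it. We accept the pair only if this quantity is at most $\epsilon/2$. Its gap for the unmodified functions is then at most $\epsilon$.

It remains to count evaluations. A run draws at most $\Pi=BJq$ probes. Take $\xi=1/(16\Pi)$ in Fact 3. Over the whole run, its subroutines evaluate $F_S$ at no more than $p=\mathrm{poly}(n,\log A)$ points, where $p$ depends on neither $r$ nor $N$. Set $r=\lceil p(V+\ln p)\rceil$.

For a given level $v$, call a point *crowded* if more than $N/p$ functions exceed $v$ there. A crowded point lies in $P_1$ with probability at most $e^{-r/p}\le e^{-V}/p$. By Lemma 2, every $\pi_t$ is supported in $P_1$ and has density at most $e^V$ relative to the uniform distribution on $\mathcal A$. By Fubini's theorem, each probe is crowded with probability at most $1/p$. It therefore adds at most $2N/p$ indices in expectation. The expected cost of a run is at most

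$$
(\Pi+2)N+p\,\mathbb E|S|\le(3\Pi+2)N+p(1+Br).
$$

Abort a run when it exceeds eight times this amount, which happens with probability at most $1/8$. The actual run can be coupled with the idealized run of Lemmas 2 and 3, except with probability $2\Pi\xi=1/8$. Thus a run is accepted with probability at least $5/8$, and we repeat until one is. Since $B=O(\log A)$, $J=O(n^{2/3}\log^{4/3}A)$ and $q=O(\log(n\log A))$, the bound follows. □

For $N=2^{\Theta(m)}$ and $A$ polynomial in $m$, this is $m^{2/3}\,\mathrm{polylog}(m)$ passes, with no condition number in the bound. Clarkson's $O(m)$ passes remain preferable when $\epsilon$ is exponentially small.

### Lower bound

The next result adapts the chain construction of Carmon et al. (2021) and the classical bound of Nemirovski and Yudin (1983). It accounts for $L_1$, and its dimension requirement does not involve $N$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $\epsilon\le c_0\min\{L_1,L_2D\}$ and $n\ge A^2\ln A$. Suppose a randomized method accesses the functions only through evaluations in $\mathcal A$, and makes at most*

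$$
c_0\big(N\min\{L_1/\epsilon,A^{2/3}\}+A^2\big)
$$

*of them. Then, for some convex functions satisfying Eq. (1), its gap exceeds $\epsilon$ with probability at least $3/4$.*

*Proof.* Rescale the box to $[-1,1]^n$, so that $D=2\sqrt n$. We give a random instance for each of the two terms. It suffices to consider deterministic methods.

For the first term, put $J=\lfloor\min\{L_1/(8\epsilon),(A/16)^{2/3}\}\rfloor$, which is at least $24$ if $c_0$ is small. Take $J$ disjoint blocks $x^{(j)}$ of $s=\lfloor n/J\rfloor$ coordinates. Then $s\ge n/(2J)\ge128J^2\ln J$. Draw independent uniform sign vectors $\sigma_j\in\{\pm1\}^s$ and indices $i_j\in\{1,\dots,N\}$. Define

$$
z_0=1,\qquad z_j(x)=\frac{\sigma_j^\top x^{(j)}}s,\qquad g_j=4J\epsilon\Big(z_{j-1}-z_j-\frac1{4J}\Big)_+ .
$$

Let $f_k$ be the maximum of zero and the links $g_j$ with $i_j=k$. Its values are at most $8J\epsilon\le L_1$, and its subgradients have norm at most $16J^{3/2}\epsilon/D\le L_2$. The oracle returns the zero subgradient at value zero, and otherwise the gradient of the first maximal link. We have $F^*=0$, whereas $z_J(x)<1/2$ forces $F(x)>\epsilon$.

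Consider a modified oracle with a counter $j$, initially zero. On a query to $f_k$, it increments $j$ as long as $j<J$ and $i_{j+1}=k$. It then answers using only $g_1,\dots,g_j$. Given the history and the updated counter, the signs $\sigma_l$ for $l>j$ and the indices $i_l$ for $l>j+1$ remain independent and uniform.

The two oracles can differ only if $i_l=k$ and $g_l>0$ at the query, for some $l\ge j+2$. By Hoeffding's inequality, this has probability at most $(J/N)e^{-s/(64J^2)}\le1/(NJ)$. Over $NJ/12$ queries they therefore agree, except with probability $1/12$.

Under the modified oracle, call an increment *quick* if fewer than $N/3$ new queries are made between the previous increment (or the start) and this one. This requires the next hidden index to be one of at most $\lceil N/3\rceil\le N/2$ indices determined by the past. Its conditional probability is thus at most $1/2$. Reaching $j=J$ within $NJ/12$ queries requires at least $3J/4$ quick increments, which has probability at most $e^{-J/8}$. If the counter stays below $J$, then $\sigma_J$ is independent of the output, and $z_J\ge1/2$ has probability at most $e^{-s/8}$. The three probabilities sum to less than $1/4$.

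For the second term, take $M=\lfloor A^2/32\rfloor$ blocks of size $\lfloor n/M\rfloor$. Let $z_j(x)$ now be the mean of block $j$, and draw independent uniform signs $\sigma_j$. Let every $f_k$ equal $2\epsilon\max_j(-\sigma_jz_j)$. Eq. (1) holds, and $F^*=-2\epsilon$.

The oracle scans the blocks in decreasing order of $|z_j|$ and stops at the first one with $-\sigma_jz_j\ge0$, which attains the maximum. If there is none, the scan reveals all signs. Each newly revealed sign stops the scan with probability at least $1/2$, so a query reveals at most two new signs in expectation. Treat the output as one more query. Success requires $F<0$ there, and hence that all $M$ signs are revealed. With at most $M/8-1$ queries, this has probability at most $1/4$ by Markov's inequality. □

Thus Theorem 1 with $H=\infty$ is optimal up to a constant when $n\ge A^2\ln A$. Choosing $L_1=L_2D$ and $A^2\ln A=n$ also shows that $\Omega(N(m/\log m)^{1/3})$ evaluations are needed at an accuracy polynomially small in $m$.

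## Conclusions

We have sharpened the convergence theorem for ODMC under its original assumptions. In high dimension, the number of evaluations those assumptions require is now determined up to a constant. At high accuracy, random probes reduce the number of passes over the labelings from order $m$ to $m^{2/3}$, up to logarithmic factors. Both bounds remain linear in the number of labelings, and we have neither optimized the constants nor run experiments. The best exponent of $m$ lies between $1/3$ and $2/3$, and determining it is left for future work.
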